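# Multi-Channel Factor Analysis: How Many Factors Can Be Counted

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identifiability theory of Stanton et al. [1] for Multi-Channel Factor Analysis (MFA) takes the numbers of common and distinct factors as given and leaves their estimation open. This paper determines exactly how many common factors can be counted, with exponentially small probability of overcounting, when the channel sizes are comparable to the number of snapshots. The data are Gaussian, the channels are randomly oriented, the noise variances are unknown, and the interference may have any rank and any bounded spectrum. The factor space splits into classes. Each class is counted completely or not at all, according to whether an explicit spectral radius exceeds one. Generically there is only one class, so above the threshold every common factor is counted, however weak it is. When the distinct factor numbers are bounded, a single threshold generically decides whether all factor numbers can be estimated consistently or no factor can be detected.

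## I. Introduction

Factor analysis (FA) describes a vector of measurements by a few latent factors and uncorrelated noise. Before it can be used, the number of factors has to be chosen. In array processing this is the problem of counting sources [3]. It is well understood for a single array whose size is comparable to the number of snapshots. Each factor is compared with a fixed threshold, and only those above it can be counted [4]–[6].

Multi-channel factor analysis, introduced by Ramírez et al. [2], divides the sensors into channels. *Common* factors reach every channel, while *distinct* factors act as interference within one. Stanton et al. [1] gave conditions for the identifiability of this model and for the consistency of its likelihood estimators. Their results presuppose the factor numbers, and they close by asking how those numbers can be estimated. The question matters most in applications such as passive radar, where the common signal is weak and the interference is unknown.

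This paper answers the question for large channels, and the answer is unlike the single-channel one. Suppose a spatial filter in one channel has some correlation with the common factors. Correlating its output with a second channel yields a filter for that channel. The new filter responds to a different combination of the factors, because the two channels have different loadings. Repeating the exchange reaches factors that produce no outlying sample eigenvalue. The contributions are:

1. An exact formula for the number of common factors that can be counted under unknown interference of any rank, attained by a polynomial-time selector that knows no model parameters.
2. A matching converse for all selectors whose probability of overcounting is exponentially small, whatever their running time.
3. For interference of bounded rank, a sharp threshold for consistent estimation of the common and distinct factor numbers together.

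### A. Notation

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The orthogonal projection onto a subspace $\mathcal V$ is $\Pi_{\mathcal V}$. Limits are taken as the number of snapshots $T$ grows, and limits of random quantities are in probability. "With high probability" (w.h.p.) means with probability tending to one. The letter $K$ denotes constants that do not depend on $T$.

## II. Model

### A. Description

There are $C\ge2$ channels of sizes $n_1,\dots,n_C$. The data are $T$ independent snapshots of

$$x_c=D_cO_c\,(A_cf+B_cg_c+\sigma_cu_c),\qquad c=1,\dots,C.\tag{1}$$

The vectors $f\in\mathbb R^{r_0}$, $g_c\in\mathbb R^{r_c}$ and $u_c\in\mathbb R^{n_c}$ are independent and standard normal. The diagonal matrix $D_c$ holds arbitrary positive sensor gains, and $O_c$ is orthogonal. This is the MFA model with loadings $D_cO_cA_c$ and $D_cO_cB_c$ and noise covariance $\sigma_c^2D_c^2$.

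The matrices $A_c,B_c,D_c$ are deterministic and unknown. The $O_c$ are independent, Haar distributed, unobserved, and the same for all snapshots. They express the absence of prior knowledge about directions in sensor space.

### B. Covariance Specification

Write $N_c=B_cB_c^{\mathsf T}+\sigma_c^2I$ and $R_c=A_cA_c^{\mathsf T}+N_c$.

**Condition 1.** The numbers $C$, $r_0$ and $\sigma_c>0$ are fixed, $n_c/T\to\gamma_c\in(0,\infty)$, and $\|A_c\|,\|B_c\|$ are bounded. The eigenvalue distribution of $R_c$ converges to a law $H_c$ of mean one, and
$$A_c^{\mathsf T}R_c^{\,j}A_c\to\Gamma_{c,j},\qquad j=0,1,2,\dots$$

The mean of $H_c$ only fixes the scale of $D_c$. The interference rank $r_c$ is unrestricted, and $n_c$ may exceed $T$. Let $\Lambda_c$ be the positive semidefinite matrix measure with moments $\Gamma_{c,j}$. The next condition says that the common factors are present in every channel.

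**Condition 2.** Each $\Gamma_{c,0}$ is positive definite.

For $C=2$ the same data have several representations (1), and we fix one. Let $\Theta_c=\lim A_c^{\mathsf T}R_c^{-1}A_c\prec I$. Choose an invertible $G$ with $G^{\mathsf T}\Theta_1G=G^{-1}\Theta_2G^{-\mathsf T}=:\Theta$. Replace $(A_1,A_2)$ by $(A_1G,A_2G^{-\mathsf T})$, keeping $R_1$ and $R_2$. Since $\Theta^2$ is similar to $\Theta_1\Theta_2$, we have $\Theta\prec I$, so the new $N_c$ are uniformly positive definite. The law of the data and both conditions are preserved. In Theorem 1 and Corollary 1, two-channel models are taken in this form.

### C. Factor Classes and Their Gain

Define a probability measure $\mu_c$ through its Stieltjes transform $s=\int(\lambda-z)^{-1}d\mu_c(\lambda)$, which solves the Marchenko–Pastur equation

$$z=-\frac1s+\gamma_c\int\frac{x\,dH_c(x)}{1+xs}.\tag{2}$$

Define an $r_0\times r_0$ matrix measure $\nu_c$ by

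$$\int\frac{d\nu_c(\lambda)}{\lambda-z}=sI-s^2\int\frac{d\Lambda_c(x)}{1+xs}.\tag{3}$$

By Lemma 1 in the Appendix, $\mu_c$ is the limiting spectrum of the Gram matrix of the snapshots in channel $c$. The measure $\nu_c$ describes how the common factors spread over its eigenvectors.

The support of $\mu_c$ is compact and infinite [23]. Let $p_{c,0}=1,p_{c,1},\dots$ be its orthonormal polynomials, with positive leading coefficients, and put $V_{c,j}=\int p_{c,j}\,d\nu_c$. Expanding (3) at infinity shows that, for $j\ge1$, $V_{c,j}$ is a linear combination of $\Gamma_{c,0},\dots,\Gamma_{c,j-1}$. It also shows that $V_{c,1}$ is a positive multiple of $\Gamma_{c,0}$.

The $\Gamma_{c,j}$ are symmetric, so $\mathbb R^{r_0}$ is an orthogonal sum of minimal subspaces invariant under all of them. Fix such a decomposition and call its summands *classes*. For an invariant subspace $\mathcal U$, restrict the $V_{c,j}$ to $\mathcal U$, and let $\mathcal B_q$ act on $C$-tuples of matrices on $\mathcal U$ by

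$$(\mathcal B_qM)_c=\sum_{j=1}^qV_{c,j}\Big(\sum_{d\ne c}M_d\Big)V_{c,j}.\tag{4}$$

The *gain* $\rho(\mathcal U)\in[0,\infty]$ is the supremum over $q$ of the spectral radius of $\mathcal B_q$. It measures how much a faint estimate of the factors in $\mathcal U$ is amplified by one exchange between channels.

## III. Order Selection

*1) Definition:* A *selector* $\hat r$ is an integer-valued function of the data. It is *reliable* if, for every model satisfying Condition 1, there is an $\epsilon>0$ such that $\mathbb P(\hat r>r_0)\le e^{-\epsilon T}$ for large $T$. Models with $r_0=0$ are included. The aim is to report as many factors as a reliable selector can. This Neyman–Pearson view of order selection follows Merhav, Gutman and Ziv [7].

*2) Connections to Previous Results in FA:* In one channel with unit white noise, a principal component produces an outlying sample eigenvalue exactly when its signal power exceeds $\sqrt{n/T}$ [4]. Nadakuditi and Edelman [5] took the number of such components as the effective number of signals. Onatski, Moreira and Hallin [6] showed that weaker components cannot be detected consistently from the sample eigenvalues.

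*3) Related Multi-Channel Results:* Sample canonical correlations also have a threshold that applies to each component separately [8]. Procedures for counting correlated components in several data sets are given in [9]. For one common factor in white noise, Baharav et al. [10] found the threshold of optimally weighted stacking, which is the scalar case of (5) below. Sharp thresholds are also known for rank-one two-view models [11] and for Wigner models with one spike per view [12]. Finite-rank information limits in independent Gaussian noise are given in [13], and single matrices with structured noise are studied in [14]–[16]. To our knowledge, none of these works determines how many factors can be counted from several channels.

Several ideas used here come from elsewhere. Easy directions are known to unlock hard ones in multi-index models [17]. The operator (4) and the matrix $L_t$ in Lemma 3 are analogues of the non-backtracking operator and the Bethe Hessian of a graph [18], [19]. The product rule in Lemma 1 is a matrix-valued form of conditional freeness [20], [21]. Theorem 2(b) uses the second-moment method as in [22].

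### A. The Selector

The selector has an integer level $m$. Let $\mathcal P_m$ be the finite set of noncommutative polynomials in $C$ variables with degree at most $m$ and integer coefficients in $[-m,m]$.

1. Reserve $m+1$ blocks of $T_1=\lfloor T/m^2\rfloor$ snapshots. The other $T_0$ snapshots form the training block. Divide each sensor by its root mean square on that block.
2. Let $X_c$ be the $n_c\times T_0$ training data and $Y_c=X_c^{\mathsf T}X_c/T_0$. For each $a\in\mathcal P_m$, take the leading $\lfloor(8C+8)^{-m}T_1/|\mathcal P_m|\rfloor$ left singular vectors of $a(Y_1,\dots,Y_C)$. Let $\mathcal V$ be the span of all these vectors, and define the filter spaces $\mathcal F_c=X_c\mathcal V$.
3. For each of the first $m$ reserved blocks in turn, compute its sample covariances $\hat\Sigma_{dc}$ between channels $d$ and $c$. Simultaneously replace every $\mathcal F_d$ by $\mathcal F_d+\sum_c\hat\Sigma_{dc}\mathcal F_c$.
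4. On the last block, project each channel onto its filter space. Let $\hat r_0^{(m)}$ be the number of sample canonical correlations between channels 1 and 2 that exceed $2^{-m}$. Let $\hat k_c^{(m)}$ be the number of sample covariance eigenvalues in channel $c$ that exceed $1+2^{-m}$.

**Proposition 1** *(No Overcounting).* There is an absolute constant $m_0$ such that, for $m\ge m_0$ and every Gaussian MFA model with positive noise variances,
$$\mathbb P\big(\hat r_0^{(m)}>r_0\big)\le2\exp(-8^{-m}T_1/2).$$

*Proof.* In the Appendix.

The level need not be chosen. Let $\hat r_0$ and $\hat k_c$ be the maxima of $\hat r_0^{(m)}$ and $\hat k_c^{(m)}$ over $m_0\le m\le\log\log\log T$, and put $\hat r_c=\max\{\hat k_c-\hat r_0,0\}$. In this range $|\mathcal P_m|=T^{o(1)}$, so the running time is polynomial.

## IV. Asymptotics

### A. The Number of Common Factors

**Theorem 1** *(Countable Order).* Assume Conditions 1 and 2, and let
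$$r^*=\sum_{\text{classes }\mathcal U:\ \rho(\mathcal U)>1}\dim\mathcal U .$$

(a) For every sufficiently large $m$, the selector $\hat r_0^{(m)}$ is reliable and equals $r^*$ w.h.p. Moreover, $r^*\le\hat r_0\le r_0$ w.h.p.

(b) Every reliable selector is at most $r^*$ w.h.p.

*Proof.* In the Appendix.

Individual factor strengths enter only through the gain of their class. The consequence is clearest when there is a single class.

**Corollary 1** *(All or Nothing).* In Theorem 1, suppose that $\Gamma_{1,0}$ and $\Gamma_{2,0}$ have simple eigenvalues and that no eigenvector of one is orthogonal to an eigenvector of the other. This excludes a null set of pairs. If $\rho(\mathbb R^{r_0})>1$, then $\hat r_0=r_0$ w.h.p. Otherwise every reliable selector reports no common factor w.h.p.

*Proof.* An invariant subspace is preserved by the rank-one spectral projections of both matrices. If it is nonzero, it contains an eigenvector of $\Gamma_{1,0}$, and hence every eigenvector of $\Gamma_{2,0}$. So there is one class. ∎

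### B. Common and Distinct Factor Numbers Together

When the interference has bounded rank, the distinct factors can be counted as well, and the converse no longer requires reliability. Let $\bar r=r_0+r_1+\dots+r_C$. Let $W_c\in\mathbb R^{n_c\times\bar r}$ hold the loadings of channel $c$ on all $\bar r$ factors. It consists of $A_c$, $B_c$, and zero columns for the distinct factors of the other channels.

**Condition 3.** The numbers $C$, $r_0\ge1$ and $r_1,\dots,r_C$ are fixed, $\sigma_c=1$, $n_c/T\to\gamma_c\in(0,\infty)$, and $W_c^{\mathsf T}W_c\to G_c$.

**Condition 4.** Each $G_c$ has rank $r_0+r_c$, and no proper nonzero subspace of $\mathbb R^{\bar r}$ is invariant under all the $G_c$.

Condition 4 holds for almost all limiting Gram matrices of the $[A_c\ B_c]$. Indeed, the nonzero eigenvalues of each $G_c$ are generically simple, and the corresponding eigenvectors of different channels are generically not orthogonal. These eigenvectors together span $\mathbb R^{\bar r}$, so the proof of Corollary 1 applies.

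**Theorem 2** *(All Factor Numbers).* Assume Condition 3, and let

$$\bar\rho=\lambda_{\max}\Big(\sum_{c=1}^C\gamma_c^{-1}\,G_c\otimes G_c\Big).\tag{5}$$

(a) If $\bar\rho>1$ and Condition 4 holds, then $(\hat r_0,\hat r_1,\dots,\hat r_C)=(r_0,r_1,\dots,r_C)$ w.h.p.

(b) If $\bar\rho<1$, the law of the data is contiguous to that of noise alone with the same gains. Any procedure that w.h.p. reports no factors on noise alone therefore reports none w.h.p.

*Proof.* In the Appendix.

## V. Examples

### A. An Arbitrarily Weak Common Factor

Take three channels with $\gamma_c=1$, no interference, and two common factors with
$$\Gamma_{c,0}=\begin{bmatrix}0.6&\epsilon\alpha_c\\ \epsilon\alpha_c&\epsilon^2\end{bmatrix},\qquad(\alpha_1,\alpha_2,\alpha_3)=(0,\tfrac12,-\tfrac12),$$
where $\epsilon>0$ is small and fixed. No single channel has an outlying eigenvalue. In the stacked data the signal powers are $1.8$ and $3\epsilon^2$, against a threshold of $\sqrt3$, so there is one outlier. However, $\bar\rho\ge3(0.6)^2>1$ and there is one class. Both factors are counted, no matter how small $\epsilon$ is.

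Now set every $\alpha_c$ to zero. The limiting eigenvalues of the stacked population covariance do not change. There are two classes, the weak one has gain below one, and $r^*=1$. These eigenvalues therefore do not determine the countable order.

### B. Interference That Helps

Suppose one distinct factor in channel 1 has power above $\sqrt{\gamma_1}$. Then $\bar\rho>1$. Under Condition 4, this one interferer makes every common factor countable, together with every distinct factor of every other channel.

## VI. Discussion

In MFA the unit of detectability is a class of coupled factors. Coupling arises when the channels disagree about the principal axes of the factor space. It is generic among limiting Gram matrices, but it is absent when the loading vectors are drawn independently and isotropically. Simulations with such loadings will not show the effect.

The results have limitations. The data are real and Gaussian, and $r_0$ is fixed. Theorem 1(b) concerns reliable selectors and does not exclude selectors whose errors vanish more slowly. Theorem 2 does not cover $\bar\rho=1$. The selector establishes what is possible in polynomial time, but its constants are far too large for practical use, and an efficient replacement for Step 2 is a natural next step.

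## References

[1] G. Stanton, D. Ramírez, I. Santamaria, L. Scharf, and H. Wang, "Multi-channel factor analysis: Identifiability and asymptotics," *IEEE Trans. Signal Process.*, 2024; arXiv:2407.18896.

[2] D. Ramírez et al., "Multi-channel factor analysis with common and unique factors," *IEEE Trans. Signal Process.*, 2020.

[3] M. Wax and T. Kailath, "Detection of signals by information theoretic criteria," *IEEE Trans. Acoust., Speech, Signal Process.*, 1985.

[4] J. Baik and J. W. Silverstein, "Eigenvalues of large sample covariance matrices of spiked population models," *J. Multivariate Anal.*, 2006.

[5] R. R. Nadakuditi and A. Edelman, "Sample eigenvalue based detection of high-dimensional signals in white noise using relatively few samples," *IEEE Trans. Signal Process.*, 2008.

[6] A. Onatski, M. Moreira, and M. Hallin, "Signal detection in high dimension: The multispiked case," *Ann. Statist.*, 2014.

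[7] N. Merhav, M. Gutman, and J. Ziv, "On the estimation of the order of a Markov chain and universal data compression," *IEEE Trans. Inf. Theory*, 1989.

[8] Z. Bao, J. Hu, G. Pan, and W. Zhou, "Canonical correlation coefficients of high-dimensional Gaussian vectors: Finite rank case," *Ann. Statist.*, 2019.

[9] T. Hasija et al., "Determining the dimension and structure of the subspace correlated across multiple data sets," *Signal Process.*, 2020.

[10] T. Baharav, P. Nicol, R. Irizarry, and R. Ma, "Stacked SVD or SVD stacked? A random matrix theory perspective on data integration," arXiv:2507.22170.

[11] H. Du, H. Hu, and S. Lepsveridze, "Optimal spectral algorithms for correlated two-view models in high dimensions," arXiv:2605.19364.

[12] X. Yang, S. Sen, and Y. M. Lu, "Sharp spectral thresholds for multi-view spiked Wigner models," arXiv:2605.19894.

[13] G. Reeves, "Information-theoretic limits for the matrix tensor product," *IEEE J. Sel. Areas Inf. Theory*, 2020.

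[14] J. Barbier, F. Camilli, M. Mondelli, and Y. Xu, "Information limits and Thouless–Anderson–Palmer equations for spiked matrix models with structured noise," arXiv:2405.20993.

[15] R. Dudeja, S. Liu, and J. Ma, "Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise," arXiv:2405.18081.

[16] Q. Chen et al., "Information-theoretic limits for rectangular spiked matrix models with rotationally invariant noise," arXiv:2610.16797.

[17] E. Troiani et al., "Fundamental computational limits of weak learnability in high-dimensional multi-index models," *AISTATS*, 2025.

[18] F. Krzakala et al., "Spectral redemption in clustering sparse networks," *Proc. Natl. Acad. Sci.*, 2013.

[19] A. Saade, F. Krzakala, and L. Zdeborová, "Spectral clustering of graphs with the Bethe Hessian," *NeurIPS*, 2014.

[20] M. Bożejko, M. Leinert, and R. Speicher, "Convolution and limit theorems for conditionally free random variables," *Pacific J. Math.*, 1996.

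[21] G. Cébron, A. Dahlqvist, and F. Gabriel, "Freeness of type B and conditional freeness for random matrices," arXiv preprint, 2022.

[22] A. Perry, A. Wein, A. Bandeira, and A. Moitra, "Optimality and sub-optimality of PCA I: Spiked random matrix models," *Ann. Statist.*, 2018.

[23] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[24] F. Rubio and X. Mestre, "Spectral convergence for a general class of random matrices," *Statist. Probab. Lett.*, 2011.

[25] B. Collins and P. Śniady, "Integration with respect to the Haar measure on unitary, orthogonal and symplectic group," *Comm. Math. Phys.*, 2006.

[26] K. Dykema, U. Haagerup, and M. Rørdam, "The stable rank of some free product C\*-algebras," *Duke Math. J.*, 1997.

[27] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

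## Appendix: Proofs of Proposition 1 and Theorems 1–2

The selector is invariant to the gains, and the converse arguments may treat them as known, so set $D_c=I$. With $\bar A_c=O_cA_c$, write
$$X_c=\bar A_cF^{\mathsf T}+O_cN_c^{1/2}Z_c,\qquad Y_c=X_c^{\mathsf T}X_c/T,$$
where $F\in\mathbb R^{T\times r_0}$ and the $Z_c$ are standard Gaussian. W.h.p. $\|X_c\|,\|F\|\le K\sqrt T$. The covariance between channels $d$ and $c$, given the $O_c$, is denoted $\Sigma_{dc}$.

By spherical and chi-squared concentration, all sample variances in channel $c$ equal $n_c^{-1}\operatorname{tr}R_c+O(\sqrt{\log T/T})$ w.h.p. Step 1 thus multiplies the data by a matrix within $o_P(1)$ of the identity. This affects no limit at fixed $m$, and it is suppressed unless a rate is needed.

A *word* of length $l\ge1$ is a product $w=h_1(Y_{c_1})\cdots h_l(Y_{c_l})$ with $c_i\ne c_{i+1}$ and $\int h_i\,d\mu_{c_i}=0$. Set
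$$\tau(w)=0,\qquad\varphi(w)=\Big(\int h_1\,d\nu_{c_1}\Big)\cdots\Big(\int h_l\,d\nu_{c_l}\Big),\qquad\tau(1)=1,\qquad\varphi(1)=I,$$
and extend linearly. Then $\tau$ is the free product trace. The *basic* words, whose letters are the $p_{c,j}$ with $j\ge1$, form with $1$ an orthonormal basis of $L^2(\tau)$.

On an invariant subspace, component $c$ of $\mathcal B_q^l(I,\dots,I)$ equals $(C-1)\sum\varphi(w)\varphi(w)^{\mathsf T}$. The sum runs over basic words of length $l$ that start in channel $c$ and have letters of degree at most $q$. A completely positive map attains its norm at the identity. Hence, summing over all starting channels,

$$K^{-1}\|\mathcal B_q^l\|\le\sum_w\|\varphi(w)\|_F^2\le K\|\mathcal B_q^l\|.\tag{6}$$

In particular, the gain of a sum of classes is the largest of their gains.

**Lemma 1** *(Mixed Moments).* Under Condition 1, every word $w$ with continuous letters satisfies
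$$T^{-1}\operatorname{tr}w\to0,\qquad T^{-1}F^{\mathsf T}wF\to\varphi(w),\qquad T^{-1}\bar A_c^{\mathsf T}X_cwF\to\Gamma_{c,0}\,\varphi(w)\quad(c\ne c_1).$$

*Proof.* First consider one channel and drop its index. The spectrum of $Y$ converges to $\mu$ [23]. Since $Y$ does not involve $O$, take $O=I$. Given $F$, rotate the time axis so that $F^{\mathsf T}=\sqrt T\,[I+o_P(1)\ \ 0]$. Write $X/\sqrt T=[b\ \ X']$, where $b$ has $r_0$ columns and is independent of $X'$. The leading block of $(Y-z)^{-1}$ is
$$\big[-zI-z\,b^{\mathsf T}(X'X'^{\mathsf T}-z)^{-1}b\big]^{-1}.$$
For nonreal $z$, bilinear forms of $-z(X'X'^{\mathsf T}-z)^{-1}$ in bounded vectors independent of $X'$ differ by $o_P(1)$ from those of $(I+sN)^{-1}$ [24]. Up to $o_P(1)$, the columns of $b-A$ are independent $\mathcal N(0,N/T)$ vectors. By (2), for large nonreal $z$ the block therefore equals

$$\big[s^{-1}I+A^{\mathsf T}(I+sN)^{-1}A\big]^{-1}+o_P(1).\tag{7}$$

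The Woodbury identity turns (7) into (3). So $T^{-1}F^{\mathsf T}h(Y)F\to\int h\,d\nu$ for continuous $h$. Also $T^{-1}\bar A^{\mathsf T}XF\to\Gamma_0$.

Given $F$, the channels are independent, and each is invariant under rotations of the time axis that fix $F$. We may thus replace $X_c$ by $X_cU_c^{\mathsf T}$, with independent Haar rotations $U_c$ of $F^\perp$. The first claim is then Voiculescu's asymptotic freeness in its orthogonal form [25].

For the other claims, insert $I=\Pi_F+\Pi_{F^\perp}$ between consecutive factors. The term containing only $\Pi_F$ gives the stated limit. Every other term contains a factor whose entries have the form

$$\xi^{\mathsf T}U_{d_0}^{\mathsf T}\,(U_{d_1}H_1U_{d_1}^{\mathsf T})\cdots(U_{d_j}H_jU_{d_j}^{\mathsf T})\,U_{d_{j+1}}\zeta,\qquad j\ge0,\quad d_i\ne d_{i+1}.\tag{8}$$

Here $\xi,\zeta,H_i$ are bounded and independent of the rotations, and $\operatorname{tr}H_i=o_P(T)$.

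Evaluate (8) from the right, revealing each rotation only on the vectors to which it or its transpose is applied. Call a vector *fresh* if, given everything revealed before, it is within $o_P(1)$ of a uniformly random vector of the same length. A Haar rotation revealed on a subspace of bounded dimension sends any bounded vector asymptotically orthogonal to that subspace to a fresh vector.

A fresh $v$ is asymptotically orthogonal to every previously revealed subspace. The same holds for $H_iv$, and also $v^{\mathsf T}H_iv\to0$. Since consecutive indices differ, induction shows that every rotation in (8) has a fresh output. The last output is asymptotically orthogonal to $\xi$, so (8) tends to zero. ∎

In the next lemma, $p(X_c\mid F)$ is the density of channel $c$ with $O_c$ integrated out.

**Lemma 2** *(Flatness of the Likelihood).* Assume Condition 1. If a random matrix $F'$ satisfies $T^{-1}F'^{\mathsf T}Y_c^jF'\to\int\lambda^jd\nu_c$ for all $j\ge0$, then
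$$\log p(X_c\mid F')-\log p(X_c\mid F)=o_P(T).$$

*Proof.* Drop the index $c$. Let $S=XX^{\mathsf T}/T$, $b=XF/T$ and $b'=XF'/T$. Up to a constant,
$$T^{-1}\log p(X\mid F)=\Psi(S,b)-\tfrac1{2T}\operatorname{tr}(A^{\mathsf T}N^{-1}AF^{\mathsf T}F),$$
$$\Psi(S,b)=\tfrac1T\log\mathbb E_O\exp\Big(-\tfrac T2\operatorname{tr}(ON^{-1}O^{\mathsf T}S)+T\operatorname{tr}(A^{\mathsf T}N^{-1}O^{\mathsf T}b)\Big).$$
It suffices to show $\Psi(S,b')-\Psi(S,b)\to0$. The function $\Psi$ is $K$-Lipschitz in $b$ and satisfies $\Psi(USU^{\mathsf T},Ub)=\Psi(S,b)$ for orthogonal $U$. It is convex in $S$, and its gradient $M=\nabla_S\Psi(S,b)$ has $\|M\|\le K$.

*A small perturbation of $S$.* Cover $[0,K]$ by disjoint intervals of length $\delta$ whose endpoints are not atoms of $\nu$. Let $\Pi_i$ be the corresponding spectral projections of $S$. The Gram matrices $b^{\mathsf T}\Pi_ib$ and $b'^{\mathsf T}\Pi_ib'$ have the same limit. Hence there is an orthogonal $U$ with $Ub'=b+o_P(1)$ that commutes with each $\Pi_i$ and moves at most $2r_0$ dimensions in its range.

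The matrix $\Delta=USU^{\mathsf T}-S$ is block diagonal. Each block $\Delta_i$ has trace zero, norm at most $\delta$, and rank at most $4r_0$. By convexity,

$$\Psi(S,b')=\Psi(S+\Delta,b)+o_P(1)\ge\Psi(S,b)+\operatorname{tr}(M\Delta)+o_P(1).\tag{9}$$

*The gradient is nearly aligned with $S$.* Work in an eigenbasis of $S$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Choose an orthogonal $Q$ such that $M^0=Q^{\mathsf T}MQ$ is diagonal with nonincreasing entries. Convexity and invariance give
$$\operatorname{tr}[(M^0-M)S]\le\Psi(QSQ^{\mathsf T},b)-\Psi(S,b)=\Psi(S,Q^{\mathsf T}b)-\Psi(S,b)\le K.$$
Let $P_y$ and $P_y^0$ be the spectral projections of $M$ and $M^0$ on $(y,\infty)$. Let $x_y$ weakly separate the first $\operatorname{rank}P_y$ eigenvalues of $S$ from the rest. Then
$$e(y):=\operatorname{tr}[(P_y^0-P_y)S]=\sum_l|\lambda_l-x_y|\,\big|[P_y^0-P_y]_{ll}\big|,\qquad\int e(y)\,dy\le K.$$

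On an interval at distance at least $\sqrt\delta$ from $x_y$, the projection $P_y^0$ is zero or the identity. There $\operatorname{tr}(P_y^0\Delta_i)=0$, and $\Pi_i(P_y^0-P_y)\Pi_i$ is semidefinite. These intervals together contribute at most $\sqrt\delta\,e(y)$ to $|\operatorname{tr}(P_y\Delta)|$. The other $O(\delta^{-1/2})$ intervals contribute at most $4r_0\delta$ each.

Since $M+KI=\int_{-K}^KP_y\,dy$, it follows that $|\operatorname{tr}(M\Delta)|\le K\sqrt\delta$, with $K$ independent of $\delta$. Insert this in (9), exchange the roles of $b$ and $b'$, and let $\delta\to0$. ∎

**Lemma 3** *(Subcritical Classes).* Assume Conditions 1 and 2. Let $\mathcal U$ be a sum of classes with $\rho(\mathcal U)\le1$, let $k=\dim\mathcal U$, and let $F_-\in\mathbb R^{T\times k}$ hold the corresponding factors. On $\mathcal U$, each $\nu_c$ has a density $\phi_c\in L^2(\mu_c)$ with $\phi_c\succeq\epsilon I$ for some $\epsilon>0$. For every $\eta>0$ there is a positive definite matrix $J$, computed from the data, such that
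$$T^{-1}\operatorname{vec}(F_-)^{\mathsf T}J\operatorname{vec}(F_-)\to k(1+\eta),\qquad T^{-1}\log\det J\ge-\sum_c\int\log\det\phi_c\,d\mu_c-o_P(1).$$

*Proof.* All matrices on the factor space are restricted to $\mathcal U$.

*The densities.* Take $d\ne c$ and put $\tilde V_j=V_{d,1}^{1/2}V_{c,j}V_{d,1}^{1/2}$. The completely positive map $\mathcal B_q^2$ dominates $M\mapsto\sum_{j=1}^qV_{c,j}V_{d,1}MV_{d,1}V_{c,j}$ on component $c$. The latter is similar to the self-adjoint map $M\mapsto\sum_{j=1}^q\tilde V_jM\tilde V_j$. Testing on $M=I$ gives $\sum_{j\ge1}\|\tilde V_j\|_F^2\le k$. Hence $\phi_c=\sum_{j\ge0}V_{c,j}p_{c,j}$ lies in $L^2(\mu_c)$, and comparing moments shows $d\nu_c=\phi_c\,d\mu_c$.

Scaling every $A_c$ by $\sqrt t$ with $R_c$ fixed gives a model satisfying Condition 1 for $0<t\le t_1$, for some $t_1>1$. By (3), its densities are $\phi_c^t=(1-t)I+t\phi_c$. Positivity at $t_1$ gives the lower bound on $\phi_c$.

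*An inversion identity.* For $0<t\le1$, let $\psi_c^t=(\phi_c^t)^{-1}$ and
$$L_t=\sum_c\psi_c^t-(C-1)I.$$
This is a $k\times k$ matrix over the free product of the algebras $L^\infty(\mu_c)$. Define $\varphi_t$ from the $\phi_c^t$ by the product rule, so that $\varphi_t(w)=t^l\varphi(w)$ on words of length $l$. For a matrix $P$ whose entries are combinations of $1$ and words, put
$$\operatorname{Tr}P=\sum_i\tau(P_{ii}),\qquad\langle P\rangle_t=\sum_{i,j}[\varphi_t(P_{ij})]_{ij}.$$
Then

$$\langle PL_t\rangle_t=\operatorname{Tr}P.\tag{10}$$

To check (10), let $P$ have a single nonzero entry $w$, which is a word or $1$. Use $\phi_c^t\psi_c^t=I$ in the product rule. If $w$ does not end in channel $c$, it gives $\langle P\psi_c^t\rangle_t=\langle P\rangle_t$. If $w$ ends in channel $c$, it gives zero, because the last letter is centered. So the left side of (10) vanishes for a word and equals $\operatorname{Tr}P$ for $w=1$.

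*The matrix $J$.* Approximate $\phi_c$ almost everywhere and in $L^1$ by bounded continuous functions $\phi_{c,i}\succeq\epsilon I$. Let
$$\hat L=\sum_c\phi_{c,i}^{-1}(Y_c)-(C-1)I,$$
where a matrix-valued function is applied to $Y_c$ entry by entry to give a $kT\times kT$ matrix. These matrices are uniformly bounded.

By Lemma 1, the limiting moments of $\hat L$ are polynomials in single-channel integrals, and these integrals converge as $i\to\infty$. Let $i=i(T)$ grow slowly enough. Then the eigenvalue counting measure of $\hat L$, divided by $T$, converges to a measure $\mu_L$ with moments $\operatorname{Tr}L_1^j$. The spectral measure of $\hat L$ at $\operatorname{vec}(F_-)/\sqrt T$ converges to a measure $\nu_L$ with moments $\langle L_1^j\rangle_1$.

Both measures are nonnegative with mass $k$, and (10) gives $d\mu_L=x\,d\nu_L$. So $\nu_L$ lives on $[0,\infty)$ and $\mu_L$ on $(0,\infty)$. The same argument for the scaled model shows that every $L_t$ is positive with trivial kernel. The matrix $J=|\hat L|+\eta I$ has the first required property, and $T^{-1}\log\det J\to\operatorname{Tr}\log(L_1+\eta)$.

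*The determinant.* For $t<1$, (6) with $q=\infty$ shows that $\sum_w\|\varphi_t(w)\|_F^2$ over all basic words is finite. So $\langle\cdot\rangle_t$ is continuous in the $L^2(\tau)$ norm. By (10), as $\theta\downarrow0$,
$$\operatorname{Tr}[P(L_t+\theta)^{-1}]=\langle P(L_t+\theta)^{-1}L_t\rangle_t\to\langle P\rangle_t.$$
Taking $P=I$ gives $\operatorname{Tr}L_t^{-1}=k$, so the left side is bounded by $k\|P\|$.

The derivative $\dot\psi_c^t=-t^{-1}\psi_c^t(I-\psi_c^t)$ is uniformly bounded on $[t_0,1]$. Differentiate $\operatorname{Tr}\log(L_t+\theta)$, integrate over $[t_0,1]$, and let $\theta\downarrow0$. Since $\langle\dot\psi_c^t\rangle_t=\int\operatorname{tr}(\dot\psi_c^t\phi_c^t)\,d\mu_c$, the result is
$$\operatorname{Tr}\log L_1-\operatorname{Tr}\log L_{t_0}=\sum_c\int\big(\log\det\psi_c^1-\log\det\psi_c^{t_0}\big)\,d\mu_c.$$
Here $\operatorname{Tr}\log L_{t_0}\ge\operatorname{Tr}(I-L_{t_0}^{-1})=0$ and $\psi_c^{t_0}\preceq(1-t_0)^{-1}I$. Letting $t_0\to0$ gives $\operatorname{Tr}\log L_1\ge-\sum_c\int\log\det\phi_c\,d\mu_c$, which implies the second property. ∎

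**Lemma 4** *(A First Filter).* Assume Condition 1, and let $\mathcal U$ be invariant with $\rho(\mathcal U)>1$. For each $\eta>0$ there are a channel $c$, a unit vector $v\in\mathcal U$ and a constant $K_\eta$ with the following property. For every sufficiently large $m$, the space $\mathcal F_c$ of Step 2 w.h.p. contains a vector $\beta$ with $\|\beta\|\le K_\eta$ and $\|\bar A_c^{\mathsf T}\beta-v\|\le\eta$. Given the $O_c$, this vector is independent of the reserved blocks.

*Proof.* Choose $q$ such that $\mathcal B_q$ has spectral radius $\rho_q>1$. Since $\ker\Gamma_{c,0}\subseteq\ker\Gamma_{c,j}$, we have $\|V_{c,j}y\|\le K\|\Gamma_{c,0}y\|$ for $1\le j\le q$. Apply (6) to words of length $l+1$ and remove their first letter. This gives a channel $c$ and unit vectors $e,e'\in\mathcal U$ with
$$\alpha^2:=\sum_w\alpha_w^2\ge K^{-1}\rho_q^{\,l},\qquad\alpha_w=e^{\mathsf T}\Gamma_{c,0}\,\varphi(w)\,e'.$$
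The sum is over basic words of length $l$, with letters of degree at most $q$, that do not start in channel $c$. Put $a=\alpha^{-1}\sum_w\alpha_ww$ and $v'=\Gamma_{c,0}\,\varphi(a)e'\in\mathcal U$. Then $a$ has unit $L^2(\tau)$ norm and $\|v'\|\ge\alpha$.

We use the Haagerup inequality of [26, Lemma 3.4]. In a reduced free product, a combination of basic words of length $l$ with unit $L^2$ norm has operator norm at most
$$(2l+1)\max_c\Big(\sum_j\|p_{c,j}\|_\infty^2\Big)^{1/2},$$
where $j$ ranges over the letters used. Hence $\|a\|\le Kl$, with $K$ independent of $l$.

On the training block, $\gamma_c$ is replaced by a number that tends to $\gamma_c$ as $m\to\infty$. The moments in (2) and (3) are continuous in $\gamma_c$, and the supports stay bounded. Let $a_m$ be the same combination of words as $a$, formed with the orthonormal polynomials of the training block. Its coefficients tend to those of $a$, and it obeys the same norm bound. By Lemma 1, all but $o_P(T)$ singular values of $a_m(Y)$ are at most $Kl+1$.

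Fix a polynomial $\tilde a$ with rational coefficients so close to $a$ that $\|\tilde a(Y)-a_m(Y)\|\le1$ w.h.p. for all large $m$. For large $m$, a multiple of $\tilde a$ lies in $\mathcal P_m$. The space $\mathcal V$ contains a positive proportion of its leading left singular vectors, so w.h.p.
$$\|(I-\Pi_{\mathcal V})\,a_m(Y)\|\le Kl+3.$$
With $F$ restricted to the training block, take
$$\beta=\frac{X_c\,\Pi_{\mathcal V}\,a_m(Y)\,Fe'}{T_0\,\|v'\|},\qquad v=\frac{v'}{\|v'\|}.$$
By Lemma 1, $\|\bar A_c^{\mathsf T}\beta-v\|\le Kl\rho_q^{-l/2}+\epsilon_m+o_P(1)$, where $\epsilon_m\to0$ as $m\to\infty$. Choose $l$ large and then $m$ large. The bound on $\|\beta\|$ depends on $l$ but not on $m$. ∎

### Proof of Proposition 1

After Step 3, each $\mathcal F_c$ has dimension at most $8^{-m}T_1$. Condition on these spaces and on the model parameters. The singular values of a $T_1\times d$ standard Gaussian matrix lie in $\sqrt{T_1}\pm(\sqrt d+u)$ with probability at least $1-2e^{-u^2/2}$ [27].

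Take $u^2=8^{-m}T_1$. Outside an event of the stated probability, the joint sample and population covariances of the two projected channels satisfy

$$(1-K8^{-m/2})\,\Sigma\preceq\hat\Sigma\preceq(1+K8^{-m/2})\,\Sigma,\tag{11}$$

with an absolute constant $K$. The leading generalized eigenvalues of a joint covariance with respect to its block diagonal equal one plus the canonical correlations. By (11), sample and population canonical correlations therefore differ by less than $2^{-m}$ once $m\ge m_0$. At most $r_0$ of the population values are nonzero. ∎

### Proof of Theorem 1

*Part 1: the selector reaches $r^*$.* If bounded vectors $y,\beta$ are independent of a reserved block given the $O_c$, then on that block
$$y^{\mathsf T}\hat\Sigma_{dc}\beta=y^{\mathsf T}\Sigma_{dc}\beta+o_P(1).$$
Also $\|\hat\Sigma_{dc}\|\le Km^2$ w.h.p. Pass a filter $\beta\in\mathcal F_c$ through $\hat\Sigma_{dc}$ with $d\ne c$, and then $j$ times through $\hat\Sigma_{dd}$, using successive blocks. Applying the display from the last block to the first shows that the resulting $\beta'\in\mathcal F_d$ satisfies

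$$\bar A_d^{\mathsf T}\beta'=\Gamma_{d,j}\,\bar A_c^{\mathsf T}\beta+o_P(1).\tag{12}$$

Let $v$ be a unit vector in a class $\mathcal U$, assigned to some channel. Let $\mathcal U_1,\dots,\mathcal U_C\subseteq\mathcal U$ be the smallest subspaces such that $v$ belongs to the subspace of its channel and $\Gamma_{d,j}\,\mathcal U_c\subseteq\mathcal U_d$ for all $j$ and all $d\ne c$. As the $\Gamma_{d,0}$ are invertible, these subspaces have equal dimension and $\mathcal U_d=\Gamma_{d,0}\,\mathcal U_c$.

If $C\ge3$, any two of them equal $\Gamma_{d,0}^{-1}\mathcal U_d$ for a third channel $d$, so all coincide. If $C=2$, polynomial approximation of $1/x$ shows that $\Theta$ lies in the span of the $\Gamma_{d,j}$ for each $d$. Then $\mathcal U_2=\Theta\,\mathcal U_1$ and $\mathcal U_1=\Theta^2\mathcal U_1$. Since $\Theta\succ0$, the space $\mathcal U_1$ is invariant under $\Theta$, and again the two coincide. In both cases the common subspace is invariant, so it is $\mathcal U$.

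Spanning is an open condition and the unit sphere of $\mathcal U$ is compact. So there are $j_0$ and $K$, independent of $v$, with the following property. In every channel, each unit vector of $\mathcal U$ is a combination, with coefficients at most $K$, of vectors reached from $v$ by moves (12) that use at most $j_0$ blocks.

Apply this to the filter of Lemma 4 for each class with gain above one. Let $E$ be an orthonormal basis of the sum of these classes. For large $m$ we obtain, w.h.p., matrices $Q_d$ with $r^*$ columns in $\mathcal F_d$ such that
$$\|\bar A_d^{\mathsf T}Q_d-E\|\le K\eta,\qquad\|Q_d\|\le K_\eta m^{2j_0}.$$
Fix $\eta$ so small that all singular values of $Q_1^{\mathsf T}\Sigma_{12}Q_2$ exceed $1/2$. The projected channels then have $r^*$ population canonical correlations of at least $m^{-4j_0}/K$. For large $m$ this exceeds $2^{1-m}$, and (11) gives $\hat r_0^{(m)}\ge r^*$ w.h.p.

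The maximum defining $\hat r_0$ eventually includes any fixed $m\ge m_0$, so $\hat r_0\ge r^*$ w.h.p. Summing Proposition 1 over $m\le\log\log\log T$ gives $\hat r_0\le r_0$ w.h.p.

*Part 2: no reliable selector exceeds $r^*$.* Rotate the factor space so that $F=[F_+\ F_-]$, where $F_-$ holds the $k=r_0-r^*$ factors of the classes with gain at most one. We may assume $k\ge1$. Each $\nu_c$ is block diagonal for this splitting.

Let $\mathbb P'$ be the model in which each channel receives its own independent copy of $F_-$. This moves $k$ columns from $A_c$ to $B_c$ and leaves $R_c$ unchanged. So $\mathbb P'$ satisfies Condition 1 with $r^*$ common factors. Write $X=(X_1,\dots,X_C)$. By Bayes' rule, the likelihood ratio of $(F_+,X)$ between $\mathbb P$ and $\mathbb P'$ is

$$\ell=\frac{p(X\mid F_+)}{\prod_cp(X_c\mid F_+)}=\frac{\prod_cp(F_-\mid F_+,X_c)}{p(F_-)^{C-1}\,p(F_-\mid F_+,X)}.\tag{13}$$

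We bound the factors of (13) under $\mathbb P$. By Markov's inequality, if $\xi$ has density $p_1$ and $p_2$ is any other density, then

$$\log p_2(\xi)\le\log p_1(\xi)+o_P(T).\tag{14}$$

The same holds for conditional densities. Put $h=\frac k2\log(2\pi e)$, so that $T^{-1}\log p(F_-)\to-h$.

Given $F$ and $X_c$, draw $\operatorname{vec}(F_-')$ from the centered Gaussian law with covariance $\phi_{c,i}(Y_c)$. Here the $\phi_{c,i}$ are the approximations from Lemma 3, and $i$ grows slowly with $T$. Then $F'=[F_+\ F_-']$ satisfies the hypothesis of Lemma 2. The log prior densities of $F'$ and $F$ also agree up to $o_P(T)$. Lemma 2, followed by (14) with $\xi=F'_-$, gives

$$T^{-1}\log p(F_-\mid F_+,X_c)=T^{-1}\log p(F_-'\mid F_+,X_c)+o_P(1)\le-h-\tfrac12\int\log\det\phi_c\,d\mu_c+o_P(1).$$

Next apply (14) with $\xi=F_-$, comparing its posterior with the centered Gaussian law whose precision matrix is the $J$ of Lemma 3. This gives

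$$T^{-1}\log p(F_-\mid F_+,X)\ge-h-\tfrac{k\eta}2-\tfrac12\sum_c\int\log\det\phi_c\,d\mu_c-o_P(1).$$

In (13) all terms cancel except $k\eta/2$, and $\eta$ is arbitrary. So $\mathbb P(\ell>e^{\epsilon T/2})\to0$ for every $\epsilon>0$. A reliable selector has $\mathbb P'(\hat r>r^*)\le e^{-\epsilon T}$ for some $\epsilon>0$, and therefore
$$\mathbb P(\hat r>r^*)\le\mathbb P(\ell>e^{\epsilon T/2})+e^{\epsilon T/2}\,\mathbb P'(\hat r>r^*)\to0.$$
This proves (b). By Proposition 1, $\hat r_0^{(m)}$ is reliable, so (b) and Part 1 together prove (a). ∎

### Proof of Theorem 2

*Part (a).* Regard all $\bar r$ factors as common, with loadings $W_c$ and $N_c=I$. Condition 1 holds for this description. We first show that $\mathbb R^{\bar r}$ has gain above one.

Here $\mu_c$ is a Marchenko–Pastur law. Its Jacobi matrix has diagonal $\gamma_c,1+\gamma_c,1+\gamma_c,\dots$ and off-diagonal entries $\sqrt{\gamma_c}$. The three-term recurrence and (2) give
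$$\int\frac{p_{c,j}\,d\mu_c}{\lambda-z}=s\Big(\frac{-\sqrt{\gamma_c}\,s}{1+s}\Big)^j.$$
The limit of (7) is $s\,[I+sG_c/(1+s)]^{-1}$. Comparing expansions at infinity yields $V_{c,j}=(G_c/\sqrt{\gamma_c})^j$.

Let $\mathcal G_c=\gamma_c^{-1}G_c\otimes G_c\succeq0$ and $\mathcal K_c=\sum_{j=1}^q\mathcal G_c^j$. As $q\to\infty$, the operator $\mathcal K_c(I+\mathcal K_c)^{-1}$ tends to $\min(\mathcal G_c,1)$, defined on eigenvalues. We claim that $\sum_c\min(\mathcal G_c,1)$ has an eigenvalue above one.

If every $\|\mathcal G_c\|\le1$, the claim is the hypothesis $\bar\rho>1$. Otherwise some $G_c$ has a unit eigenvector $u$ with eigenvalue above $\sqrt{\gamma_c}$. Condition 4 forces $G_du\ne0$ for some $d\ne c$. Testing on $u\otimes u$ then proves the claim.

By continuity, for large $q$ there are $t\in(0,1)$ and a matrix $S\ne0$ with
$$S=\sum_cM_c,\qquad M_c=t\mathcal K_c(I+t\mathcal K_c)^{-1}S.$$
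Then $M_c=t\mathcal K_c(S-M_c)$. So $\mathcal B_q$ has the eigenvalue $1/t>1$, and Lemma 4 supplies a first filter.

Put $\bar W_c=O_cW_c$. For all $c$ and $d$, including $d=c$, the filter $\beta'=(\hat\Sigma_{dc}-\delta_{dc}I)\beta$ lies in the updated $\mathcal F_d$ and satisfies
$$\bar W_d^{\mathsf T}\beta'=G_d\bar W_c^{\mathsf T}\beta+o_P(1).$$
By Condition 4, products of the $G_c$ applied to any nonzero vector span $\mathbb R^{\bar r}$. So every vector in the range of $G_d$ is a combination of vectors reached in channel $d$. That range is the coordinate subspace of the common factors and the distinct factors of channel $d$.

The compactness argument in the proof of Theorem 1 now gives filter matrices $Q_d$, with $\|Q_d\|\le Km^{2j_0}$, such that $\bar W_d^{\mathsf T}Q_d$ is close to an orthonormal basis of this range. Thus $Q_1^{\mathsf T}\Sigma_{12}Q_2$ has $r_0$ singular values above $1/2$, and
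$$Q_d^{\mathsf T}(\Sigma_{dd}-I)Q_d\succeq\tfrac12I_{r_0+r_d}.$$
By (11) and its single-channel version, $\hat r_0\ge r_0$ and $\hat k_d\ge r_0+r_d$ w.h.p.

After Step 1, the population covariance of channel $d$ has at most $r_0+r_d$ eigenvalues above $1+K\sqrt{\log T/T}$, w.h.p. simultaneously for all levels. A union bound in (11) over $m\le\log\log\log T$ gives $\hat k_d\le r_0+r_d$ and $\hat r_0\le r_0$ w.h.p. This proves (a).

*Part (b).* Let $F\in\mathbb R^{T\times\bar r}$ hold all the factors. Condition on $\|F\|^2\le(1+\epsilon)T$, which changes the law of the data by $o(1)$ in total variation. Let $\ell$ be the resulting likelihood ratio with respect to noise alone, and let primes denote independent copies. Its second moment under noise alone is
$$\mathbb E_0\ell^2=\mathbb E\exp\operatorname{tr}(FQF'^{\mathsf T})\le2\,\mathbb E\exp\Big(\tfrac{(1+\epsilon)T}2\|Q\|_F^2\Big),\qquad Q=\sum_c\bar W_c^{\mathsf T}\bar W_c'.$$
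The inequality follows by dropping the conditioning on $F'$ and integrating $F'$ out.

Write $\hat G_c=W_c^{\mathsf T}W_c$. Then $Q=\sum_c\hat G_c^{1/2}U_c\hat G_c^{1/2}$, where the $U_c$ are distributed as independent $\bar r\times\bar r$ corners of Haar orthogonal matrices. By the Cauchy–Schwarz inequality,
$$\|Q\|_F^4\le\Big(\sum_cn_c^{-1}\operatorname{tr}(Q^{\mathsf T}\hat G_cQ\hat G_c)\Big)\Big(\sum_cn_c\|U_c\|_F^2\Big).$$
Hence $T\|Q\|_F^2\le(\bar\rho+o(1))\sum_cn_c\|U_c\|_F^2$.

The density of $U_c$ is proportional to $\det(I-U^{\mathsf T}U)^{(n_c-2\bar r-1)/2}$ on $\|U\|<1$. It is therefore at most
$$Kn_c^{\bar r^2/2}\exp\big(-\tfrac12(n_c-2\bar r-1)\|U\|_F^2\big).$$
Choose $\epsilon$ with $(1+\epsilon)\bar\rho<1$. A Gaussian integral then shows that $\mathbb E_0\ell^2$ is bounded, which implies contiguity. ∎
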